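# How Wrong Can Robust Standard Errors Be in Nonlinear Local Projections?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eicker–Huber–White (EHW) standard errors are valid for lag-augmented local projections in linear economies, but not in quadratic vector autoregressions (QVARs). We determine how large the error can be. For the population response it is unbounded, even in the scalar model. For the sample response, which averages the effects the shock had on the dates in the sample, it is bounded by the order of the nonlinearity. In a pruned perturbation solution of order $d$, the true variance is at most $d+1$ times the EHW variance, whatever the state variables and controls. In QVARs the sharp factor is 3 with linear lag controls and 2 with the true state and ideal controls. It is also 2 for the population coefficient on the squared shock. Multiplying EHW standard errors by $\sqrt3$ gives bandwidth-free intervals for the sample response. They are valid uniformly over horizons and over QVARs whose largest root is not local to unity. (JEL C12, C22, C32)

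## 1 Introduction

Whether policy works differently in booms and slumps is usually decided by a $t$-statistic from a local projection (LP; Jordà, 2005). In a linear economy, Montiel Olea and Plagborg-Møller (2021) show that one may add lags as controls and use EHW standard errors, with no correction for serial correlation. Nonlinear economies lose this property. You (2026) studies LPs in QVARs, which mimic pruned second-order solutions of DSGE models, and proposes a specification, *Feas*, with a squared shock and shock–state interactions. That paper finds that the regression score is serially correlated, even when the state is observed and all predictable variation is removed.

A nonzero autocovariance shows that EHW is wrong, but it does not say by how much. LP residuals overlap and states are persistent, so one would expect the error to grow with the horizon and with persistence. Does it? Is there a causal quantity that an EHW interval, perhaps widened, still covers?

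Our first contribution is to isolate the part of the error that can be large. The effect of a shock varies across dates, so its average in the sample, the *sample response*, differs from the population response. Both failure mechanisms in You (2026) act through this gap. The gap can drive the coverage of an EHW interval for the population response to zero.

Our second contribution is to show that the rest of the error obeys a universal bound. If the economy has order $d$, the variance of the LP estimator around the sample response is at most $d+1$ times the EHW variance. The bound does not involve the horizon, the persistence, the number of latent states or the specification. We find the exact worst case within the QVAR class, for the sample response and for two population parameters.

Our third contribution is a uniform limit theory. For a fixed economy of finite order it needs only fourth moments and nondegeneracy, so long memory and arbitrary horizons are allowed. For QVARs, all parameters may also vary with the sample size $T$, provided the largest root $\rho$ satisfies $T(1-\rho)\to\infty$. The worst-case coverage of the sample response by a nominal 95% EHW interval is 74.2%, and the critical value 3.39 restores 95%.

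The closest paper is You (2026), whose Propositions 13 and 14 we quantify. Kolesár and Plagborg-Møller (2025), Winkler (2026) and David et al. (2026) study what LP coefficients mean under nonlinearity. Our question concerns their standard errors.

Sample estimands come from design-based inference (Bojinov and Shephard, 2019; Abadie et al., 2020). Ours adapts the assignment-conditional effect of Sävje, Aronow and Hudgens (2021). They inflate conventional variances by measures of how many units interfere, which here would grow with the memory of the economy. Lin and Ding (2025) use HAC estimators under decaying or finite carryover, and Park and Wager (2026) use a jackknife that requires known exposure sets. The nearest precedent for a fixed factor is Lu, Li and Liu (2024, Theorem 2). They show that doubling the conventional variance is conservative when outcomes are additive in binary treatments, the analogue of our case $d=1$ without state variables.

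Our main tool is the standard Hoeffding decomposition, as used by Efron and Stein (1981). Counting polynomial degrees in that decomposition would give a factor that depends on the specification and is infinite for threshold states. The new step uses time ordering to make the states and controls irrelevant.

Section 2 defines the two targets and shows the unbounded failure. Section 3 gives the bound and the sharp constants, Section 4 treats inference, and Section 5 concludes. Proofs are in the Appendix.

## 2 Failure of EHW for the Population Response

### 2.1 Setup

**Model.** Let $\varepsilon_t=(u_t,v_t)$. The observed shock $u_t$ has mean zero and unit variance, and $v_t$ collects the other shocks. Let $\mathcal F_t$ be the history of shocks through $t$, and let $\|\cdot\|$ be the $L^2$ norm. The leading example is the stationary QVAR of You (2026),

$$
\begin{aligned}
Y_t&=\Phi_1Y_{t-1}+\Phi_2\operatorname{vech}(s_{t-1}s_{t-1}')+(1_n+Gs_{t-1})\odot\Sigma_{tr}\varepsilon_t,\\
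s_t&=\Phi_1s_{t-1}+\Sigma_{tr}\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}N(0,I_n).
\end{aligned}\tag{1}
$$

Here $\Sigma_{tr}$ is nonsingular and $\Phi_1$ has spectral radius $\rho<1$. The outcome $y_t$ is an entry of $Y_t$. The case $n=1$ is the QAR of Aruoba, Bocola and Schorfheide (2017), which we write with $\Sigma_{tr}=1$ and coefficients $\phi_1,\phi_2,\gamma$.

Let $E_{(t)}$ integrate over $u_t$ alone, holding all other past and future shocks fixed. Put $\Delta_tX=X-E_{(t)}X$.

**Definition 1 (Order).** The outcome has *order* $d$ if $\Delta_{r_0}\cdots\Delta_{r_d}\,y_t=0$ for any $d+1$ distinct dates. It has *joint order* $d$ if this remains true when the differences may be taken in any $d+1$ distinct variables among the $u_r$ and $v_r$.

A pruned perturbation solution of order $d$ (Andreasen et al., 2018) is a polynomial of degree $d$ in the shocks, so it has joint order $d$. For the QVAR, $d=2$. A linear model whose coefficients or volatilities are driven by $v$ has order 1.

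**Specifications.** Consider the regression

$$
y_{t+h}=x_t'\theta+W_{t-1}'\pi+e_t,\qquad t=1,\dots,T,\tag{2}
$$

where $(\theta,\pi)$ are population projection coefficients and $(\hat\theta,\hat\pi)$ are their OLS estimates.

**Assumption 1.** The $\varepsilon_t$ are i.i.d., and $u_t$ is independent of $v_t$. The variables $y_t$ and $W_t$ are time-invariant functions of $(\varepsilon_t,\varepsilon_{t-1},\dots)$. The vector $x_t$ is a time-invariant function of $(u_t,\varepsilon_{t-1},\dots)$ with $E[x_t\mid\mathcal F_{t-1}]=0$. All three have finite fourth moments, and $Q=Ex_tx_t'$ and $EW_tW_t'$ are nonsingular.

Centering $x_t$ changes neither $\hat\theta$ nor its EHW variance when the conditional mean is spanned by the controls. Assumption 1 therefore covers linear, sign-dependent, threshold and smooth-transition LPs. Two specifications receive special attention. Write $H_t=u_t^2-1$.

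- *Feas* uses $x_t=(u_t,\ z_{t-1}'u_t,\ H_t)'$, with coefficients $(\theta_1,\theta_2',\theta_3)$. The proxies $z_{t-1}$ and the controls are affine functions of a fixed number of lags of $(Y,u)$, and the controls include an intercept.
- *Ideal* uses $z_{t-1}=s_{t-1}$ and the controls $1$, $Y_{t-1}$ and $\operatorname{vech}(s_{t-1}s_{t-1}')$. Iterating (1) shows that then $E[e_t\mid\mathcal F_{t-1},u_t]=0$. This is the zero-proxy-error benchmark of You (2026).

### 2.2 Population and Sample Responses

**Definition 2 (Sample response).** The sample response coefficient is

$$
\bar\theta=\Big(\sum_{t=1}^TE_{(t)}[x_tx_t']\Big)^{-1}\sum_{t=1}^TE_{(t)}[x_ty_{t+h}].
$$

This is the least-squares fit of the specification to the true effects of redrawing $u_t$, date by date, with all other shocks at their realized values. It does not depend on the controls.

In a QVAR, $y_{t+h}=A_t+M_tu_t+q_hu_t^2$, where $A_t$ and $M_t$ are free of $u_t$ and $q_h$ is a constant. Adding $\delta$ to $u_t$ changes the outcome by $M_t\delta+q_h\delta^2$, on average over $u_t$. The conditional average response of Gonçalves et al. (2024) is the $\mathcal F_{t-1}$-conditional mean of this change. For *Feas*, $\bar\theta_3=\theta_3=q_h$, and $(\bar\theta_1,\bar\theta_2')$ is the OLS fit of the realized slopes $M_t$ on $(1,z_{t-1}')$.

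Fix a contrast $a'\theta$. Its score is $\psi_t=g_te_t$, where $g_t=a'Q^{-1}x_t$. Define

$$
V^E=E\psi_t^2,\qquad V_T^S=\frac1T\Big\|\sum_{t=1}^T\Delta_t\psi_t\Big\|^2,\qquad R^S=\frac{\lim_TV_T^S}{V^E},\qquad R^P=\frac{\operatorname{LRV}(\psi_t)}{V^E},
$$

where LRV denotes long-run variance. The limit in $R^S$ exists because $\Delta_t\psi_t$ is uncorrelated beyond lag $h$.

EHW estimates $V^E$. For *Feas* in a fixed QVAR, $\sqrt T\,a'(\hat\theta-\theta)$ converges to $N(0,\operatorname{LRV}(\psi_t))$ (You, 2026, Propositions 11 and 12). Theorem 3 below shows that $V_T^S$ plays the same role for $\sqrt T\,a'(\hat\theta-\bar\theta)$. Thus $R^P$ and $R^S$ are the factors by which EHW understates the two variances.

We call $\theta_1+\theta_2'Ez_{t-1}$ the *average slope*. In a QVAR it has $g_t=u_t$.

### 2.3 Why the Population Error Is Unbounded

**Proposition 1.** *Take a QAR with $\phi_2=0$ and $\gamma\neq0$. Use Feas at $h=0$, with proxy $y_{t-1}$ and controls $(1,y_{t-1})$. For the average slope,*

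$$
R^P=\frac{3-\phi_1}{3(1-\phi_1)},\qquad R^S=\frac23 .
$$

At $\phi_1=0.95$, a nominal 95% interval covers the population slope with limiting probability 40%. That probability tends to zero as $\phi_1\uparrow1$. Yet the same interval is conservative for the sample response.

The explanation is the split $\psi_t=\Delta_t\psi_t+E_{(t)}\psi_t$. For the average slope, the second term equals $M_t-\theta_1-\theta_2'z_{t-1}$, the variation in the effect that the proxy misses. It can be as persistent as the state. The autocovariances in Propositions 13 and 14 of You (2026) both come from this term.

## 3 Performance of EHW for the Sample Response

### 3.1 A Universal Variance Bound

The term $\Delta_t\psi_t$ is also serially correlated, for a different reason. Suppose that

$$
y_{t+h}=u_{t+1}u_{t+2}+u_{t-1}u_{t+1}+u_{t-2}u_{t-1}.\tag{3}
$$

The shock $u_t$ has no effect at horizon $h$. But each product of three consecutive shocks appears in three scores $u_ty_{t+h}$, so $R^S=R^P=3$. The next theorem says that no second-order economy is worse for the sample response.

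**Theorem 1 (Variance bound).** *Under Assumption 1, the following hold for every $T$, $h$ and $a$ with $V^E>0$.*

*(i) Suppose the outcome has order $d\le\infty$. Let $\kappa=1-\|E[\psi_t\mid u_t,v]\|^2/V^E\in[0,1]$, where $v$ is the whole path of the other shocks. Then*

$$
V_T^S\le\big(1+\kappa\min\{d,h\}\big)V^E\le(d+1)V^E .
$$

*(ii) If the outcome has joint order $d$ and $E[e_t\mid\mathcal F_{t-1},u_t]=0$, then $V_T^S\le d\,V^E$.*

States and controls are predetermined, so all dependence of $\psi_t$ on later shocks comes through $y_{t+h}$. An interaction among shocks can therefore enter $\Delta_t\psi_t$ only if $u_t$ is one of its last $d+1$ values of $u$. It is counted at most $d+1$ times, however complicated the state is.

The number $\kappa$ is the share of the score variance that involves values of $u$ at other dates. When that share is small, EHW cannot be much too small. With $d=1$, part (ii) gives the factor 1 familiar from linear lag-augmented LPs.

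**Remark 1.** The factor $\min\{d,h\}+1$ cannot be lowered. For $1\le d\le h$, let $y_{t+h}=\sum_{j=0}^d\prod_{k}u_{t+k}$, with the product over $j-d\le k\le j$, $k\neq0$. Regress it on $u_t$ and an intercept. The score is $\sum_{j=0}^d\chi_{t+j}$, where $\chi_t=u_{t-d}\cdots u_t$ is white noise, so $R^S=d+1$.

**Remark 2.** The proof applies equally to sums of scores from several regressions. The factor $d+1$ thus bounds the whole covariance matrix across coefficients, horizons and outcomes.

### 3.2 Sharp Constants in the QVAR Class

**Theorem 2 (Exact worst cases).** *Fix the horizon and the number of lags. The suprema over QVARs of all dimensions are as follows.*

| | Specification | Parameter | Horizon | Supremum |
|---|---|---|---|---|
| (a) | *Feas* | average slope, sample | $h\ge3$ | $\sup R^S=3$ |
| (b) | *Ideal* | average slope, sample | $h\ge2$ | $\sup R^S=2$ |
| (c) | *Ideal* | average slope, population | $h\ge2$ | $\sup R^P=\max\{2,\ 1+h/3\}$ |
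| (d) | *Feas* | $q_h$, either target | $h\ge2$ | $\sup R^P=\sup R^S=2$ |

*The upper bounds in (a), (b) and (d) hold for $V_T^S/V^E$ at every $T$ and $h$. Those in (a) and (b) hold for every contrast. The lower bounds in (a) and (d) hold however the proxies and controls are chosen.*

Linear lag augmentation does not improve the worst case, while ideal controls lower it from 3 to 2. Row (c) gives the exact worst-case cost of the failure in Proposition 13 of You (2026). It grows linearly with the horizon. Row (d) shows that the higher-order effect is special: even for the population parameter, EHW standard errors are too small by at most a factor $\sqrt2$.

### 3.3 Illustration in the Scalar Model

The extremal economies use many state variables, but repeated counting already matters in the QAR. The next result considers a persistent state and a horizon equal to its half-life.

**Proposition 2.** *Take a QAR with fixed $\gamma\ne0$ and $\phi_2=-\gamma(1-\phi_1)/2$. Let $\phi_1\uparrow1$ and $\phi_1^h\to1/2$. For the average slope in Ideal, $R^S\to23/15$ and $R^P\to31/15$.*

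This economy has one shock and no proxy error, so neither mechanism in You (2026) is present. EHW still misses more than half of the variance around the population response.

## 4 Estimation and Inference

Let $\hat V/T$ be the usual EHW variance estimate for $a'\hat\theta$. The horizon $h=h_T$ may be any sequence, and $T$ counts the observations used in (2). We maintain Assumption 1 and add one of two conditions.

**Assumption 2 (Fixed economy).** The outcome, regressors and contrast do not vary with $T$. The outcome has order $d<\infty$, and $\liminf_TV^E>0$.

**Assumption 3 (Drifting QVAR).** The economy is (1), so $d=2$. The dimension $n$ and an integer $L\ge1$ are fixed. Let $\mathcal V_t$ be the span of 1 and the entries of $Y_r$, $s_r$, $s_rs_r'$ and $\varepsilon_r$ for $t-L<r\le t$. The controls lie in $\mathcal V_{t-1}$. Each entry of $x_t$ equals $Zu_t+cH_t$ for some $Z\in\mathcal V_{t-1}$ and constant $c$. The parameters, regressors and contrast $a\ne0$ may all vary with $T$, subject to $\|e_t\|>0$ and $T(1-\rho)\to\infty$.

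Assumption 2 requires no rate of decay of dependence. Assumption 3 covers the linear LP, *Feas* and *Ideal*. It places no bound on the coefficients and allows nearly collinear regressors.

**Theorem 3 (Uniform inference).** *Under Assumption 2 or 3, $\hat V/V^E\to_p1$. Along any subsequence on which $V_T^S/V^E\to R$,*

$$
\frac{\sqrt T\,a'(\hat\theta-\bar\theta)}{\sqrt{\hat V}}\ \to_d\ N(0,R),\qquad R\le d+1 .
$$

*Consequently, for every $c>0$,*

$$
\liminf_{T\to\infty}P\Big(|a'(\hat\theta-\bar\theta)|\le c\sqrt{(d+1)\hat V/T}\Big)\ \ge\ P\big(|N(0,1)|\le c\big).
$$

Because the theorem covers every admissible sequence, coverage is uniform over horizons and over the QVARs in Assumption 3. By Theorem 2, the critical values below cannot be reduced over the QVAR class.

| Case | Variance factor | Worst coverage of $\pm1.96$ s.e. | Valid 5% critical value |
|---|---|---|---|
| *Feas*, sample response | 3 | 74.2% | 3.39 |
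| *Ideal*, sample response | 2 | 83.4% | 2.77 |
| *Feas*, population $q_h$ | 2 | 83.4% | 2.77 |

**Remark 3.** If $y_{t+h}$ does not depend on $u_t$, then $\bar\theta=\theta=0$. An EHW $t$-statistic above 3.39 in absolute value therefore rejects "no effect at horizon $h$" at the 5% level, in any second-order economy covered by Theorem 3.

**Remark 4.** Theorem 3 does not cover unit or local-to-unit roots, and independence of the shocks over time is used throughout. The widened intervals protect against the worst case and will often be conservative.

## 5 Conclusion

The error in EHW standard errors has two sources. Unmodeled variation in the effect of the shock separates the sample response from the population response, and this source is unbounded. Repeated counting of interactions among shocks is limited by the order of the economy. For second-order economies, the results suggest three rules.

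1. *For the effects of shocks within the sample,* multiply EHW standard errors by $\sqrt3$.
2. *For the coefficient on the squared shock in a QVAR,* multiply them by $\sqrt2$. This covers the population parameter.
3. *For population slopes,* no fixed multiple suffices, and a correction for serial correlation is needed.

## Appendix: Proofs

Order the independent variables as $\dots,u_t,v_t,u_{t+1},v_{t+1},\dots$. Every square-integrable function of them has an orthogonal Hoeffding decomposition $X=\sum_SX_S$ over finite sets $S$ of variables. The component $X_S$ depends only on $S$ and has mean zero in each of its variables. Components with different $S$ are orthogonal, also across different functions. The operator $\Delta_t$ keeps the components with $u_t\in S$. Conditioning on a set of variables keeps the components contained in that set.

We use two facts about a polynomial $X$ of degree at most $k$ in independent standard normals. Both extend to $L^2$ limits of such polynomials.

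- *Hypercontractivity:* $\|X\|_p\le(p-1)^{k/2}\|X\|$ for $p\ge2$ (Janson, 1997, Theorem 5.10).
- *Anticoncentration:* if $\|X\|=1$, then $P(|X|\le\eta)\le Ck\eta^{1/k}$ for an absolute constant $C$ (Carbery and Wright, 2001, Theorem 8).

### A.1 Lemma 1

**Lemma 1.** *Let $X_1,\dots,X_T$ be square integrable.*

*(a) If every nonzero component of $X_t$ contains at most $k$ of the $u_r$ with $r>t$, then*

$$
\Big\|\sum_t\Delta_tX_t\Big\|^2\le(k+1)\sum_t\|\Delta_tX_t\|^2 .
$$

*(b) If every nonzero component of $X_t$ contains between 1 and $k$ variables later than $u_t$, the constant $k+1$ may be replaced by $k$.*

*Proof.* By orthogonality, the left side equals $\sum_S\|\sum_{t:\,u_t\in S}X_{t,S}\|^2$. Fix $S$. As $t$ increases over the dates with $u_t\in S$, the number of later $u$'s in $S$ strictly decreases. So does the number of later variables in $S$. The inner sum therefore has at most $k+1$ nonzero terms in case (a), and at most $k$ in case (b). Apply Cauchy–Schwarz and sum over $S$. ∎

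### A.2 Proof of Proposition 1

Here $y_t=\phi_1y_{t-1}+(1+\gamma s_{t-1})u_t$ and $Ey_t=0$. Let $\xi_t=s_t-\lambda y_t$ be the residual from projecting $s_t$ on $y_t$. It is nonzero, because $s_t$ is linear in the shocks and $y_t$ is not. The variable $\gamma\xi_{t-1}u_t$ is orthogonal to all regressors and differs from $y_t$ by a combination of them, so it equals $e_t$. Hence

$$
\psi_t=\gamma\xi_{t-1}H_t+\gamma\xi_{t-1},\qquad V^E=3\gamma^2E\xi_t^2 .
$$

The first term is $\Delta_t\psi_t$, a martingale difference with variance $2\gamma^2E\xi_t^2$. This gives $R^S=2/3$.

Each $\xi_r$ is affine in $u_t$, so it is uncorrelated with $\xi_{t-1}H_t$. Also $\xi_t=\phi_1\xi_{t-1}+(1-\lambda-\lambda\gamma s_{t-1})u_t$, so $\xi_t$ has autocorrelations $\phi_1^k$. Therefore $3R^P=2+(1+\phi_1)/(1-\phi_1)$. ∎

### A.3 Proof of Theorem 1

(i) For $r>t$, the operator $\Delta_r$ annihilates $x_t$ and $W_{t-1}$ and commutes with multiplication by $g_t$. For finite $d$ and distinct $r_0,\dots,r_d>t$, it follows that

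$$
\Delta_{r_0}\cdots\Delta_{r_d}\psi_t=g_t\,\Delta_{r_0}\cdots\Delta_{r_d}y_{t+h}=0 .
$$

Also $\Delta_r\psi_t=0$ for $r>t+h$. Thus $\psi_t$ satisfies the hypothesis of Lemma 1(a) with $k=\min\{d,h\}$.

Write $\psi_t=\psi_t'+\psi_t''$ with $\psi_t'=E[\psi_t\mid u_t,v]$. In each component of $\Delta_t\psi_t'$, the only $u$ is $u_t$. Each component of $\Delta_r\psi_r''$ contains at least two $u$'s. So the $\Delta_t\psi_t'$ are orthogonal to each other and to all $\Delta_r\psi_r''$. Applying Lemma 1(a) to $\psi''_t$ gives

$$
V_T^S\le(1-\kappa)V^E+(k+1)\kappa V^E=(1+k\kappa)V^E .
$$

(ii) The same commutation shows that each component of $\psi_t$ contains at most $d$ variables later than $u_t$. The components containing none sum to $g_tE[e_t\mid\mathcal F_{t-1},u_t]=0$. Apply Lemma 1(b). ∎

### A.4 Proof of Theorem 2

**Upper bounds.** Those in (a) and (b) follow from Theorem 1.

(c) In *Ideal*, $e_t=y_{t+h}-E[y_{t+h}\mid\mathcal F_{t-1},u_t]$. This is a quadratic polynomial, each of whose Hermite monomials involves a shock later than $u_t$. Write $e_t=A_t+B_tu_t$, where $A_t$ and $B_t$ are free of $u_t$. Then $B_t$ is linear in $v_t,\varepsilon_{t+1},\dots,\varepsilon_{t+h}$, and

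$$
\psi_t=u_tA_t+H_tB_t+B_t,\qquad V^E=EA_t^2+3EB_t^2 .
$$

The three sequences are mutually uncorrelated at all leads and lags. Indeed, $B_t$ has Hermite degree one, while the other two contain only higher degrees. A monomial of $H_tB_t$ could occur in $u_rA_r$ only if $r>t$ and $A_r$ contained $H_t$. This is excluded, since $H_t$ involves no shock later than $u_r$.

Lemma 1(b) gives $\operatorname{LRV}(u_tA_t)\le2EA_t^2$. The sequence $H_tB_t$ is white noise with variance $2EB_t^2$. Finally, $B_t$ is a sum of $h+1$ white noises that are orthogonal at a given $t$, so $\operatorname{LRV}(B_t)\le(h+1)EB_t^2$. Hence

$$
R^P\le\frac{2EA_t^2+(h+3)EB_t^2}{EA_t^2+3EB_t^2}\le\max\{2,\ 1+h/3\}.
$$

(d) Now $g_t=H_t/2$. Since $\theta_3=q_h$, the residual is affine in $u_t$. Thus $E_{(t)}\psi_t=0$ and $R^P=R^S$.

Expand the scores in Hermite monomials. Each monomial of $\psi_t$ involves $u_t$ and at most two later $u$'s. Suppose one occurs in three scores, at dates $t<r<r'$. Because it occurs in $\psi_t$ and $y_{t+h}$ is quadratic, it must be $H_tu_ru_{r'}$. But the terms of $\psi_r$ that involve $u_{r'}$ come from $H_ry_{r+h}$, so they are at most linear in $u_t$. This is a contradiction. Each monomial therefore occurs in at most two scores, and Cauchy–Schwarz gives $V_T^S\le2V^E$.

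**Lower bounds.** Let $w_t$ be one coordinate of $v_t$. Consider the following target outcomes $y^0_{t+h}=p_t$.

| Case | $p_t$ | Score, up to scale | Ratio |
|---|---|---|---|
| (a) | right side of (3) | $\chi_{t+1}+\chi_t+\chi_{t-1}$, with $\chi_t=u_{t-1}u_tu_{t+1}$ | $R^S=3$ |
| (b), (c) | $u_{t+1}w_{t+1}+u_{t-1}w_t$ | $\chi_{t+1}+\chi_t$, with $\chi_t=u_{t-1}u_tw_t$ | $R^S=R^P=2$ |
| (c) | $u_t\sum_{k=0}^hw_{t+k}$ | $(H_t+1)\sum_{k=0}^hw_{t+k}$ | $R^P=1+h/3$ |
| (d) | $H_{t+1}+H_{t-1}$ | $\chi_{t+1}+\chi_t$, with $\chi_t=H_{t-1}H_t$ | $R^S=R^P=2$ |

The ratios are computed with $e_t=p_t$. Each $\chi_t$ is white noise. In the third row, the variance is $3(h+1)$ and the long-run variance is $2(h+1)+(h+1)^2$. It remains to approximate these outcomes by QVARs whose residuals approach $p_t$.

At the stated horizons, each $y_t^0$ equals $P+\ell\,w_t$ up to a constant. Here $P$ is a quadratic form and $\ell$ a linear form in lags $1,\dots,K$ of $(u,w)$, for some $K$. Set $n=2K+1$, and let $\nu_{it}$ be further independent standard normal shocks. For $\eta>0$, define

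$$
s_{1t}=u_t,\quad s_{2t}=w_t,\quad s_{it}=s_{i-2,t-1}+\eta\nu_{it}\ \ (3\le i\le2K),\quad s_{nt}=\eta w_t+\eta^2\nu_{nt}.
$$

The first $2K$ entries of $s_{t-1}$ are the required lags, up to $O(\eta)$. Let only the last rows of $\Phi_2$ and $G$ be nonzero, chosen so that

$$
y_t=Y_{nt}=P(s_{t-1})+\big(1+\ell(s_{t-1})/\eta\big)(\eta w_t+\eta^2\nu_{nt}).
$$

This is a QVAR with nilpotent $\Phi_1$ and nonsingular triangular $\Sigma_{tr}$. Up to a constant, $y_{t+h}=p_t+O(\eta)$ in $L^2$.

In (b) and (c), $E[p_t\mid\mathcal F_{t-1},u_t]=0$, so $e_t=p_t+O(\eta)$.

In (a) and (d), $p_t$ is free of $u_t$ and hence orthogonal to $x_t$. The controls lie in the span of constants, linear forms in the shocks, and the Hermite-degree-two parts of finitely many lags of $y_t$. Those parts equal $p_{t-h-1},p_{t-h-2},\dots$ up to $O(\eta)$. The limits are linearly independent. They are also orthogonal to $p_t$, whose autocovariances vanish beyond lag 3 in (a) and beyond lag 2 in (d). So again $e_t=p_t+O(\eta)$.

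In every case, $e_t$ is a polynomial of bounded degree in a fixed finite set of shocks. All second moments of the scores therefore converge as $\eta\to0$, and only a fixed number of autocovariances are nonzero. The ratios converge to those in the table. ∎

### A.5 Proof of Proposition 2

Write $\phi=\phi_1$ and $N=1/(1-\phi)$, so that $h/N\to\log2$. Substitution into (1) verifies

$$
y_t=s_t+\frac{\gamma}{2\phi}\Big(s_t^2-\sum_{k\ge0}\phi^ku_{t-k}^2\Big).
$$

The residual is $e_t=y_{t+h}-E[y_{t+h}\mid\mathcal F_t]$. Divide it by $\gamma\phi^{2h-1}$, which has a nonzero limit. The result is

$$
\sum_{r<r',\ t<r'\le t+h}\phi^{2t-r-r'}u_ru_{r'}
$$

plus a sum of centered functions of single later shocks, with total variance $O(N)$.

Consider a product of three shocks at distinct dates, with successive gaps $i,j\ge1$. Its coefficient in the score of its first date is $\phi^{-2i-j}\mathbf 1\{i+j\le h\}$. Its coefficient in the score of its middle date is $\phi^{i-j}\mathbf 1\{j\le h\}$. It does not enter the score of its last date. Riemann sums give

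$$
\sum_{i+j\le h}\phi^{-4i-2j}\sim\tfrac98N^2,\qquad\sum_{i\ge1,\,j\le h}\phi^{2i-2j}\sim\tfrac34N^2,\qquad\sum_{i+j\le h}\phi^{-i-2j}\sim\tfrac12N^2 .
$$

The other terms of $\Delta_t\psi_t$ have variance $O(N)$, and hence long-run variance $O(N)$ by Lemma 1. The remaining part of the score is $E_{(t)}\psi_t=\sum_{j=1}^h\phi^{-j}u_{t+j}$. It has variance $O(N)$ and long-run variance asymptotic to $N^2$. It is orthogonal to every $\Delta_r\psi_r$, since these have no linear part. Therefore

$$
V^E\sim\tfrac{15}8N^2,\qquad\lim_TV_T^S\sim\big(\tfrac{15}8+1\big)N^2,\qquad\operatorname{LRV}(\psi_t)\sim\big(\tfrac{15}8+2\big)N^2 .\qquad∎
$$

### A.6 Lemma 2

The studentized statistic is invariant to linear reparametrization. We may therefore take $Q=I$, $EW_tW_t'=I$ and $|a|=1$. Under Assumption 3, we also rescale so that $\|e_t\|=1$. For a variable $X$ attached to observation $t$, let $X^m$ be its conditional expectation given the shocks dated in $[t-m,t]\cup[t+h-m,t+h]$.

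**Lemma 2.** *Suppose Assumption 2 or 3 holds. The fourth powers of the entries of $(x_t,W_{t-1},e_t)$ are uniformly integrable in $T$, and $\liminf V^E>0$. For each $\epsilon>0$ there are integers $m=o(T)$ such that $\|X-X^m\|_4\le\epsilon$ for every such entry $X$. Under Assumption 2, $m$ can be taken constant.*

*Proof.* Under Assumption 2, $\theta$ and $\pi$ are bounded in $h$, which gives uniform integrability. By martingale convergence, each of $x_t$, $W_{t-1}$ and $y_{t+h}$ is approximated in $L^4$ by a function of its most recent $m$ shocks. The error does not depend on $h$. For any $X'$ measurable with respect to the two windows, $\|X-X^m\|_4\le2\|X-X'\|_4$. This proves the claim.

Under Assumption 3, the entries and $g_t$ are Gaussian polynomials of degree at most 3 and unit norm. Hypercontractivity gives uniform integrability and reduces the approximation claim to $L^2$. Anticoncentration bounds $Eg_t^2e_t^2$ away from zero. The $L^2$ approximation takes three steps, with $\epsilon<1/2$.

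*Step 1: forecasts decay uniformly.* Let $\mathcal V_t^0$ be the mean-zero part of $\mathcal V_t$. Its dimension is bounded in terms of $n$ and $L$. The forecast map $\mathcal P:X_t\mapsto E[X_{t+1}\mid\mathcal F_t]$ is an $L^2$ contraction of $\mathcal V_t^0$ into itself. On the spanning variables it acts by a block triangular matrix whose diagonal blocks are $\Phi_1$, $\Phi_1\otimes\Phi_1$ or zero. Its spectral radius is thus at most $\rho$.

With $N=\lceil1/(1-\rho)\rceil$, the contraction $\mathcal P^N$ has spectral radius at most $1/e$. Contractions $A$ of a given dimension with spectral radius at most $1/e$ form a compact set. On that set $\|A^j\|$ decreases to zero, and the convergence is uniform by Dini's theorem. Hence there is $k=j(\epsilon,n,L)N=o(T)$ such that

$$
\|E[X\mid\mathcal F_{t-k}]\|\le\epsilon\|X\|\qquad\text{for all }X\in\mathcal V_t^0 .\tag{4}
$$

*Step 2: elements of $\mathcal V_t$ are nearly local.* Let $D_rX=E[X\mid\mathcal F_r]-E[X\mid\mathcal F_{r-1}]$. For $X\in\mathcal V_t^0$, equation (1) gives an orthogonal decomposition

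$$
D_rX=f(\varepsilon_r)+\sum_i\varepsilon_{ir}Z_i ,\tag{5}
$$

where each $Z_i$ is linear in $s_{r-1}$. Delete from each $Z_i$ the shocks dated before $r-k$. By (4), this changes $D_rX$ by a martingale difference of norm at most $\epsilon\|D_rX\|$. Do this for $t-k<r\le t$, and discard $E[X\mid\mathcal F_{t-k}]$. We find that $X$ is within $2\epsilon\|X\|$ of a function of the shocks dated in $(t-2k,t]$.

This handles the controls. It also handles each entry $Zu_t+cH_t$ of $x_t$, whose two terms are orthogonal.

*Step 3: the residual is nearly local.* Use the orthogonal decomposition

$$
e_t=E[e_t\mid\mathcal F_{t-1}]+D_te_t+\sum_{t<r\le t+h}D_ry_{t+h}.
$$

The first term lies in $\mathcal V_{t-1}$. The second has the form (5) with $Z_i\in\mathcal V_{t-1}^0$. Step 2 approximates both, with relative error at most $2\epsilon$, by functions of the shocks in $[t-2k,t]$.

The terms with $r>t+h-k$ are approximated as in Step 2 by functions of the shocks in $[t+h-2k,t+h]$. Terms with $t<r\le t+h-k$ exist only if $h>k$. In that case (4) bounds the squared norm of their sum by $\epsilon^2\operatorname{Var}(y_t)$, and it also gives $\|e_t\|^2\ge(1-\epsilon^2)\operatorname{Var}(y_t)$.

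With $m=2k$, the total error is at most an absolute constant times $\epsilon$. Since $\epsilon$ is arbitrary, the claim follows. ∎

### A.7 Proof of Theorem 3

Keep the normalization of A.6, and take $m$ from Lemma 2. Constants $C$ do not depend on $T$ or $\epsilon$.

*Step 1: law of large numbers.* Let $F_t$ be a product of at most four entries of $(x_t,W_{t-1},e_t)$. Hölder's inequality gives $\|F_t-F_t^m\|_1\le C\epsilon$. The $F_t^m$ are uniformly integrable, and each shares shocks with at most $3(2m+1)=o(T)$ of the others. After truncation at any fixed level, their average has variance tending to zero. Hence $T^{-1}\sum_tF_t-EF_t\to_p0$.

It follows that $\hat\theta-\theta$ and $\hat\pi-\pi$ are $o_p(1)$. The estimate $\hat V$ is a linear combination of averages of such fourfold products. Its coefficients differ by $o_p(1)$ from those in $T^{-1}\sum_tg_t^2e_t^2$. So $\hat V-V^E\to_p0$, and $\hat V/V^E\to_p1$ by Lemma 2.

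*Step 2: expansion.* Define

$$
\hat Q=\frac1T\sum_tx_tx_t',\qquad\bar Q=\frac1T\sum_tE_{(t)}[x_tx_t'],\qquad\hat C=\frac1T\sum_tx_tW_{t-1}',\qquad S=\frac1T\sum_t\Delta_t(x_te_t).
$$

Both $\hat Q-\bar Q$ and $\hat C$ are averages of martingale differences with bounded variances, so they are $O_p(T^{-1/2})$. Theorem 1 gives $S=O_p(T^{-1/2})$. Since $E_{(t)}[x_tW_{t-1}']=0$,

$$
\bar Q(\bar\theta-\theta)=\frac1T\sum_tx_te_t-S=o_p(1).
$$

Combining this identity with the OLS normal equations gives

$$
\hat Q(\hat\theta-\bar\theta)=S-\hat C(\hat\pi-\pi)-(\hat Q-\bar Q)(\bar\theta-\theta)=S+o_p(T^{-1/2}).
$$

As $\hat Q\to_pI$, we obtain $\sqrt T\,a'(\hat\theta-\bar\theta)=T^{-1/2}\sum_t\Delta_t\psi_t+o_p(1)$.

*Step 3: localization.* Hölder's inequality gives $\|\psi_t-\psi_t^m\|\le C\epsilon$. Both $\psi_t^m$ and $\psi_t-\psi_t^m$ are sums of Hoeffding components of $\psi_t$, so Lemma 1(a) applies to both with $k=d$. In particular,

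$$
\Big\|T^{-1/2}\sum_t\Delta_t(\psi_t-\psi_t^m)\Big\|\le C\epsilon .
$$

This is the step that makes a decay rate unnecessary.

*Step 4: normality.* Split $\{1,\dots,T\}$ into $b\to\infty$ consecutive blocks of length $m+1$, the last possibly shorter. Put

$$
\xi_i=(m+1)^{-1/2}\sum_{t\in\text{block }i}\Delta_t\psi_t^m .
$$

Each $\xi_i$ shares shocks with at most 12 of the others, whatever $h$ is. By Lemma 1, the $\xi_i$ have bounded variances. Their squares are uniformly integrable. Under Assumption 2 this holds because $m$ is constant, and under Assumption 3 by hypercontractivity.

Truncate the $\xi_i$ at a large fixed level and recenter them. This changes $b^{-1/2}\sum_i\xi_i$ by at most $\epsilon$ in $L^2$. A joint cumulant of the truncated variables vanishes unless their indices are connected through shared shocks. There are $O(b)$ connected $p$-tuples. The $p$th cumulant of the normalized truncated sum is therefore $O(b^{1-p/2})$, which tends to zero for $p\ge3$. This is the argument of Janson (1988). By the method of moments, the sum is asymptotically normal along any subsequence on which its variance converges.

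Finally, $b(m+1)/T\to1$ and $\epsilon$ is arbitrary. The bounded-Lipschitz distance between the law of $T^{-1/2}\sum_t\Delta_t\psi_t$ and $N(0,V_T^S)$ therefore tends to zero. Together with Steps 1 and 2, this proves the limit. Theorem 1 gives $V_T^S/V^E\in[0,d+1]$, so every subsequence has a further subsequence with some limit $R\le d+1$. The coverage bound follows. ∎
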